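\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[The quadratic estimate for the PIA]{A short proof of the quadratic estimate for the PIA with affine drift control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Maeda and Jacka bounds each increment of Howard's Policy Improvement Algorithm, in $C^{2,\beta}$, by a constant times the square of the previous one. It concerns a uniformly elliptic diffusion in a bounded smooth domain, with uncontrolled volatility, a drift affine in the control and a reward uniformly concave in it.

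We prove it with one Taylor expansion and the linear Schauder estimate, using the fact that a maximum of H\"older functions is H\"older. No Hessian is inverted and no Hamiltonian is differentiated.

As in the original, the constant depends on H\"older bounds for the coefficients along the iteration. It also depends on the concavity constant and on a H\"older bound for the Hessian of the reward, which the original proof uses tacitly. An example shows that the estimate is false without that bound.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{MJ1}, Maeda and Jacka solved a nonlinear pricing equation by Howard's policy improvement algorithm (PIA) \cite{Ho} and found that it has \emph{quadratic local convergence} (QLC). In \cite[Theorem 3.1]{MJ2} they extended this to elliptic problems with affine drift, uncontrolled volatility and a uniformly concave reward. Each increment of the PIA solves a linear equation, so the task is to show that the source term of this equation is quadratically small in a H\"older norm. They subtract two first-order conditions, invert the Hessian of the reward to solve for the change of policy, and substitute the result into a second expansion.

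The other short route that we know treats the PIA as Newton's method, following Puterman and Brumelle \cite{PB}, and expands the Hamiltonian. Camilli and Tang \cite{CT} take it in Sobolev norms. Gomes, Guo, Kim, Tran and Zhang \cite[Theorem 3.2 and Lemma 4.1]{GGKTZ} take it in parabolic H\"older norms, for a $C^3$ Hamiltonian that need not be convex. Related rates appear in \cite{MWZ,Mi}. In \cite{MJ2}, however, the hypotheses are on the reward. To use this route one must first derive the smoothness of the Hamiltonian, which calls for the inverse function theorem, regularity of the maximizer and a H\"older bound for the inverse Hessian. One then identifies the PIA with Newton's method and applies a product estimate to the remainder.

Our proof needs none of these steps. The source term is the largest gain obtainable by adding a \emph{constant} vector to the current policy. Concavity shows that only small constants matter. The gain from each small constant is quadratically small in H\"older norm, and the maximum inherits this bound. Thus we never estimate how the change of policy varies from point to point.

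The ingredients are classical. The equation for the increment is the usual policy improvement identity \cite{Ho,PB}. Passing a modulus of continuity through a supremum is McShane's device \cite{Mc}, and localizing a supremum by a quadratic penalty is familiar from sup-convolutions \cite{LL}. What we contribute is their use for this estimate.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:main} states the theorem, making explicit a bound on the reward that is tacit in \cite{MJ2}, together with its Sobolev and parabolic versions. Section~\ref{sec:example} shows that the bound cannot be omitted, and Section~\ref{sec:conclusions} raises two questions.

\section{Setup}\label{sec:setup}

Let $0<\beta<1$ and let $\E\subset\R^n$ be a bounded domain with $C^{2,\beta}$ boundary. A Markov policy is a bounded measurable map $\pi:\bar\E\to\R^d$; in \cite{MJ2} the policies are Lipschitz. For a volatility $\sigma$, drift $\mu$ and reward $f$, we write $\sigma_\pi(x)=\sigma(x,\pi(x))$, $\mu_\pi(x)=\mu(x,\pi(x))$ and $f^\pi(x)=f(x,\pi(x))$. The reward is $C^2$ in the control. Its gradient and Hessian in the control, evaluated at $(x,\pi(x))$, are denoted by $\nabla_\pi f^\pi$ and $H_\pi f^\pi$.

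The controlled diffusion $Z$ has generator
\[
L^\pi\phi=\tfrac12\operatorname{Tr}\{\sigma_\pi^T(H\phi)\sigma_\pi\}+\mu_\pi\cdot\nabla\phi,
\qquad \nu^{-1}I\le\tfrac12\sigma_\pi\sigma_\pi^T\le\nu I,
\]
where $H\phi$ is the Hessian of $\phi$. Given $\alpha>0$ and a continuous $g$, the payoff up to the exit time $\tau$ from $\E$ is
\[
V^\pi(x)=E_x\Big(\int_0^\tau e^{-\alpha t}f^\pi(Z_t)\,dt+e^{-\alpha\tau}g(Z_\tau)\Big).
\]
As in \cite{MJ2}, the PIA is run on classical solutions. From an initial policy $\pi_0$ it produces policies $\pi_i$ and payoffs $V^{\pi_i}\in C^2(\E)\cap C(\bar\E)$ with
\begin{gather}
(L^{\pi_i}-\alpha)V^{\pi_i}+f^{\pi_i}=0\ \text{ in }\E,\qquad V^{\pi_i}=g\ \text{ on }\partial\E,\label{eq:eval}\\
\pi_{i+1}(x)=\argmax_{a\in\R^d}\big\{(L^a-\alpha)V^{\pi_i}(x)+f^a(x)\big\},\qquad x\in\E.\label{eq:improve}
\end{gather}
We use only these two relations, and we write $W_i=V^{\pi_{i+1}}-V^{\pi_i}$.

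Vectors carry the Euclidean norm and matrices the operator norm. Put $\norm{\phi}_0=\sup_\E|\phi|$ and
\begin{gather*}
\norm{\phi}_{0,\beta}=\max\Big\{\norm{\phi}_0,\ \sup_{x\ne y}\frac{|\phi(x)-\phi(y)|}{|x-y|^\beta}\Big\},\\
\norm{\phi}_{2,\beta}=\norm{\phi}_{0,\beta}+\norm{\nabla\phi}_{0,\beta}+\norm{H\phi}_{0,\beta}.
\end{gather*}
These are equivalent to the usual H\"older norms.

The main proof quotes one result, the linear Schauder estimate, which \cite{MJ2} also uses; see \cite[Theorems 3.7, 6.6 and 6.14]{GT}. Suppose that $\alpha$, $\norm{\sigma_\pi\sigma_\pi^T}_{0,\beta}$ and $\norm{\mu_\pi}_{0,\beta}$ are at most $K$. Then every $W\in C^2(\E)\cap C(\bar\E)$ that vanishes on $\partial\E$ satisfies
\begin{equation}\label{eq:schauder}
\norm{W}_{2,\beta}\le S\,\norm{(\alpha-L^\pi)W}_{0,\beta},\qquad S=S(\E,\beta,\nu,K).
\end{equation}

\section{Main Results}\label{sec:main}

The three structural assumptions are those of \cite{MJ2}.

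\begin{assumption}\label{a1}
The drift is $\mu_\pi=\M\pi+\mathbf b$, with $\M\in\R^{n\times d}$ and $\mathbf b\in\R^n$.
\end{assumption}

\begin{assumption}\label{a2}
The volatility $\sigma=\sigma(x)$ is not controlled.
\end{assumption}

\begin{assumption}\label{a3}
There is $\lambda>0$ such that $H_\pi f\le-\lambda I$ on $\bar\E\times\R^d$.
\end{assumption}

The constant in the theorem depends on bounds for the coefficients, which we now name. Let $K$ and $\Lambda$ be such that, for every $i\ge1$,
\begin{gather}
\alpha,\ \norm{\sigma\sigma^T}_{0,\beta},\ \norm{\mu_{\pi_i}}_{0,\beta}\le K,\label{eq:K}\\
\norm{H_\pi f^{\pi_i+u}}_{0,\beta}\le\Lambda\quad\text{for all }u\in\R^d\text{ with }|u|\le\norm{\pi_{i+1}-\pi_i}_0.\label{eq:Lambda}
\end{gather}

\begin{theorem}[Maeda--Jacka]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, with the bounds \eqref{eq:K} and \eqref{eq:Lambda}. Then for every $i\ge1$,
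\begin{equation}\label{eq:main}
\norm{V^{\pi_{i+1}}-V^{\pi_i}}_{2,\beta}\le C\,\norm{V^{\pi_i}-V^{\pi_{i-1}}}_{2,\beta}^2,
\end{equation}
where $C=2S|\M|^2(\lambda+\Lambda)/\lambda^2$ and $S$ is the constant in \eqref{eq:schauder}.
\end{theorem}

\begin{remark}
No smallness is assumed. Induction gives $C\norm{W_{j+k}}_{2,\beta}\le(C\norm{W_j}_{2,\beta})^{2^k}$, which is QLC as soon as $C\norm{W_j}_{2,\beta}<1$ for some $j$.
\end{remark}

\begin{remark}
The statement in \cite{MJ2} does not list $\lambda$ or $\Lambda$ among the quantities on which $C$ depends. The last step of the proof there, (A.14), nevertheless needs a H\"older bound for the inverse of $H_\pi f$, and no proof can avoid a dependence on $f$. Indeed, multiplying $f$ and $g$ by $\theta>0$ changes no policy and no operator, but it multiplies the two sides of \eqref{eq:main} by $\theta$ and $\theta^2$. Section~\ref{sec:example} shows that \eqref{eq:Lambda} cannot be dropped even if $C$ may depend on $f$.

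The bound \eqref{eq:Lambda} is an ordinary regularity condition, because $\pi_i+u$ has the same increments as $\pi_i$. It holds if $H_\pi f$ is locally $\beta$-H\"older on $\bar\E\times\R^d$ and the policies are bounded in Lipschitz norm. It also holds if $H_\pi f$ is locally Lipschitz and the policies are bounded in $\norm{\cdot}_{0,\beta}$.\footnote{For injective $\M$, such bounds on the policies are just bounds on the drifts. This remains true for any $\M$ and $i\ge1$ if $\nabla_\pi f$ is locally Lipschitz. Write $\pi_i=\xi+\eta$ with $\xi\perp\ker\M$ and $\eta\in\ker\M$. The drift determines $\xi$, and $\eta(x)$ maximizes $f(x,\xi(x)+\cdot)$ on $\ker\M$. Assumption~\ref{a3} then gives $\lambda|\eta(x)|\le|\nabla_\pi f(x,\xi(x))|$ and $\lambda|\eta(x)-\eta(y)|\le|\nabla_\pi f(x,\xi(x)+\eta(x))-\nabla_\pi f(y,\xi(y)+\eta(x))|$.}
\end{remark}

\begin{remark}
The norm in \eqref{eq:main} is called a Sobolev norm in \cite{MJ2}, although the proof there uses the H\"older norm. In the Sobolev norms $W^{2,p}$ with $p>n$ the bound \eqref{eq:Lambda} is not needed; compare \cite[Theorem 4.3]{CT}.

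\begin{theorem}\label{thm:sobolev}
Let Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:K} hold, and let $n<p<\infty$. There is $S'=S'(\E,\beta,p,\nu,K)$ such that, for every $i\ge1$,
\[
\norm{W_i}_{W^{2,p}}\le S'|\M|^2\lambda^{-1}\norm{W_{i-1}}_{W^{2,p}}^2 .
\]
\end{theorem}
\end{remark}

\begin{remark}
The argument also gives the parabolic result \cite[Theorem 3.2]{MJ2}. Replace $\E$ by $\E\times(0,T]$ and $L^\pi$ by $L^\pi-\partial_t$, and let the payoffs be classical solutions with common initial and lateral data. Define $\norm{\cdot}_{0,\beta}$ by the distance $|x-y|+|t-s|^{1/2}$, and add $\norm{\partial_t\phi}_{0,\beta}$ to $\norm{\phi}_{2,\beta}$.

\begin{theorem}\label{thm:parabolic}
In this setting, Assumptions~\ref{a1}--\ref{a3}, \eqref{eq:K} and \eqref{eq:Lambda} imply \eqref{eq:main}, with $S$ depending also on $T$.
\end{theorem}
\end{remark}

The proofs are in the Appendix.

\section{An Example}\label{sec:example}

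Fix $0<\gamma<\beta$. We construct one reward, independent of $x$ and with a $\gamma$-H\"older Hessian, and a family of runs of the PIA indexed by $\epsilon\in(0,\frac18]$. Assumptions~\ref{a1}--\ref{a3} hold and all the policies are bounded in Lipschitz norm uniformly in $\epsilon$, yet
\begin{equation}\label{eq:blowup}
\norm{W_1}_{2,\beta}\big/\norm{W_0}_{2,\beta}^2\to\infty\qquad\text{as }\epsilon\to0.
\end{equation}
So \eqref{eq:Lambda} can be neither omitted nor replaced by a bound with a smaller exponent. The proofs of the theorems do not use this section.

Choose $h\in C^2(\R)$ with $h(0)=h'(0)=0$ and $\frac12\le h''\le1$, such that $h''$ is $\gamma$-H\"older but is $\beta$-H\"older on no interval. An affine image of a Weierstrass function will serve as $h''$ \cite{Ha}. The convex conjugate $c$ of $h$ has $c'=(h')^{-1}$, so $1\le c''\le2$ and $c''$ is $\gamma$-H\"older. Let $v$ solve
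\[
v''-v+h(v')=0,\qquad v(0)=1,\quad v'(0)=0,
\]
and choose $0<\ell\le\frac14$ so that $v''>0$ and $|v'|\le\frac12$ on $[-\ell,\ell]$. Take
\[
\E=(-\ell,\ell),\quad L^\pi\phi=\phi''+\pi\phi',\quad \alpha=1,\quad f^\pi=-c(\pi),\quad g=v-\epsilon .
\]
Write $V_i=V^{\pi_i}$ and $R_i=(1-L^{\pi_{i+1}})W_i$. By \eqref{eq:eval} and \eqref{eq:improve},
\[
\pi_{i+1}=h'(V_i'),\qquad R_i=V_i''-V_i+h(V_i').
\]

\emph{The initial policy.} Put $\pi_1=h'(v')$ and define $\pi_0>\pi_1$ by
\[
c(\pi_0)-c(\pi_1)-c'(\pi_1)(\pi_0-\pi_1)=\epsilon .
\]
Then $\pi_0-\pi_1\le\sqrt{2\epsilon}$. Implicit differentiation gives
\[
(c'(\pi_0)-c'(\pi_1))\,\pi_0'=c''(\pi_1)(\pi_0-\pi_1)\,\pi_1',
\]
so $|\pi_0'|\le2|\pi_1'|$. Since $c'(\pi_1)=v'$ and $h(v')=\pi_1v'-c(\pi_1)$, the solution of \eqref{eq:eval} for $\pi_0$ is $V_0=v-\epsilon$. Hence $\pi_1$ is indeed the next policy, and $R_0=\epsilon$. It follows that $W_0=\epsilon w$, where $w\in C^3(\bar\E)$ solves $(1-L^{\pi_1})w=1$, $w(\pm\ell)=0$, and does not depend on $\epsilon$.

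\emph{The policies stay bounded.} Let $\rho_i=\norm{R_i}_0$, and suppose that $\norm{V_i'}_0\le1$, so that $|\pi_{i+1}|\le1$. The maximum principle gives $\norm{W_i}_0\le\rho_i$, and Rolle's theorem gives $\norm{W_i'}_0\le\frac12\norm{W_i''}_0$. The equation for $W_i$ then yields $\norm{W_i''}_0\le4\rho_i$ and $\norm{W_i'}_0\le2\rho_i$. The pointwise bound \eqref{eq:pointwise}, which does not use \eqref{eq:K} or \eqref{eq:Lambda}, gives $\rho_{i+1}\le2\rho_i^2$. By induction, $\rho_i\le4^{-i}\epsilon$ and $\norm{V_i'}_0\le\frac12+\frac83\epsilon\le1$ for all $i$. Therefore $|\pi_{i+1}|\le1$ and $|\pi_{i+1}'|\le|V_i''|\le\norm{v''}_0+1$.

\emph{The estimate fails.} By \eqref{eq:eval} for $\pi_1$,
\[
\frac{R_1}{\epsilon^2}=\frac{h(v'+\epsilon w')-h(v')-\epsilon h'(v')w'}{\epsilon^2}\longrightarrow\tfrac12h''(v')\,(w')^2
\]
pointwise as $\epsilon\to0$. If \eqref{eq:blowup} were false, $\norm{W_1}_{2,\beta}/\epsilon^2$ would be bounded along a sequence $\epsilon\to0$. So would $\norm{R_1}_{0,\beta}/\epsilon^2$, and the limit above would be $\beta$-H\"older. But $w$ is not constant, so $w'$ has no zero on some closed interval, and $v'$ is a $C^1$ diffeomorphism onto its image. Thus $h''$ would be $\beta$-H\"older on an interval, a contradiction.

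\section{Conclusions}\label{sec:conclusions}

Given the bounds \eqref{eq:K} and \eqref{eq:Lambda}, the estimate of \cite{MJ2} needs only the size of the change of policy, and concavity supplies that at once. Our argument leaves two questions unanswered.
\begin{enumerate}
\item For which constrained action sets does \eqref{eq:main} hold? A constant shift of a policy may leave such a set.
\item For smooth data, do \eqref{eq:K} and \eqref{eq:Lambda} hold uniformly in $i$ from every smooth initial policy?
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $i\ge1$; we may suppose that $\norm{W_{i-1}}_{2,\beta}<\infty$. Put $q=\M^T\nabla W_{i-1}$ and $r=\norm{\pi_{i+1}-\pi_i}_0$. For a constant $u\in\R^d$, define the gain
\[
G_u=(L^{\pi_i+u}-\alpha)V^{\pi_i}+f^{\pi_i+u}.
\]
By \eqref{eq:eval} for $\pi_{i+1}$, followed by \eqref{eq:improve},
\begin{equation}\label{eq:max}
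(\alpha-L^{\pi_{i+1}})W_i=(L^{\pi_{i+1}}-\alpha)V^{\pi_i}+f^{\pi_{i+1}}=\max_{|u|\le r}G_u,
\end{equation}
and at $x$ the maximum is attained by $u=\pi_{i+1}(x)-\pi_i(x)$.

We expand $G_u$ about $u=0$, where it vanishes by \eqref{eq:eval}. By Assumptions~\ref{a1} and~\ref{a2}, its gradient in $u$ there is $\M^T\nabla V^{\pi_i}+\nabla_\pi f^{\pi_i}$. This equals $q$, because the first-order condition for the maximizer $\pi_i$ is $\M^T\nabla V^{\pi_{i-1}}+\nabla_\pi f^{\pi_i}=0$. Hence
\begin{equation}\label{eq:taylor}
G_u=u\cdot q+\int_0^1(1-s)\,u^T(H_\pi f^{\pi_i+su})\,u\,ds .
\end{equation}

By Assumption~\ref{a3}, $G_u\le|u||q|-\frac\lambda2|u|^2$. A maximizer has $G_u\ge G_0=0$, so $r\le2\norm{q}_0/\lambda$. Since $u$ is constant, \eqref{eq:taylor} and \eqref{eq:Lambda} give, for $|u|\le r$,
\[
\norm{G_u}_{0,\beta}\le r\norm{q}_{0,\beta}+\tfrac12\Lambda r^2\le\frac{2(\lambda+\Lambda)}{\lambda^2}\norm{q}_{0,\beta}^2=:B .
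\]
Maximizing over $u$ in $G_u(x)\le G_u(y)+B|x-y|^\beta$ and in $-B\le G_u\le B$ shows that the right side of \eqref{eq:max} also has norm at most $B$. As $W_i=0$ on $\partial\E$, the estimate \eqref{eq:schauder} gives
\[
\norm{W_i}_{2,\beta}\le SB\le C\norm{W_{i-1}}_{2,\beta}^2 .
\]
This is \eqref{eq:main}. \qed

\section{Proofs of Theorems~\ref{thm:sobolev} and~\ref{thm:parabolic}}

Let $R_i$ denote the function in \eqref{eq:max}. From $G_0=0$ and $G_u\le|u||q|-\frac\lambda2|u|^2$ we obtain, using only Assumptions~\ref{a1}--\ref{a3},
\begin{equation}\label{eq:pointwise}
0\le R_i\le\frac{|q|^2}{2\lambda}.
\end{equation}

For Theorem~\ref{thm:sobolev}, we use the fact that \eqref{eq:schauder} remains true with the norms of $W^{2,p}$ and $L^p$ for $n<p<\infty$, with a constant depending also on $p$ \cite[Theorems 9.1, 9.13 and 9.15]{GT}. By \eqref{eq:pointwise}, $\norm{R_i}_{L^p}\le|\E|^{1/p}|\M|^2\norm{\nabla W_{i-1}}_0^2/(2\lambda)$. The embedding $W^{2,p}(\E)\subset C^1(\bar\E)$ completes the proof.

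For Theorem~\ref{thm:parabolic}, the parabolic form of \eqref{eq:schauder} holds for solutions with zero initial and lateral data, provided that the source term vanishes on $\partial\E\times\{0\}$ \cite[Chapter 3, Theorems 6 and 7]{Fr}. Here $W_{i-1}(\cdot,0)=0$, so $q=0$ at $t=0$, and $R_i$ vanishes there by \eqref{eq:pointwise}. The proof in Appendix~\ref{app:main} therefore applies, with the parabolic distance in place of $|x-y|$. \qed

\end{document}
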